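# The Exact Query Exponent of Aggregate Suppression by Generalization over Uniform Top-k Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized generalization hides the size of a web database by displaying coarsened attribute values and adding real, approximately matching tuples to query answers. The existing technique needs a mandatory attribute with a large domain, and its guarantee is tied to that domain. We remove the mandatory attribute and determine how much protection generalization can give.

Our setting is a top-$k$ conjunctive interface over $n$ independent uniform tuples, ranked independently of their values. There are $m$ attributes of fixed domain size, with $\log n\lesssim m\le k\le n^{o(1)}$. We consider all schemes that fix their displays and answers in advance, retain every original answer, and return $n^{o(1)}$ tuples per query. For every per-tuple budget of information loss, we find, up to a factor $n^{o(1)}$, the number of adaptive queries for which the best scheme can hide $n$ within a constant factor.

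For example, suppose the attributes are Boolean, $m/\log n\to\infty$, and a fraction $\delta$ of each tuple may be blanked. The answer is then $n^{\rho+o(1)}$, where $\rho<\delta$ solves $\mathrm{KL}(\rho\Vert\delta)=2\rho$. Our defense lengthens answers by only a constant factor in expectation. It also gives polynomial protection for correlated attributes, provided the owner knows their distribution and their conditional probabilities are bounded away from zero.

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

A hidden database is reached through a search form that returns the top $k$ matching tuples. Although the form accepts no aggregate queries, a well-chosen workload of searches can estimate COUNT and SUM accurately [2]. Owners who regard these aggregates as secrets would like to make such estimation expensive while keeping search useful [3].

**Example 1:** A car dealer's form consists of optional yes/no fields such as sunroof and four-wheel drive. The dealer is willing to leave some fields blank in each listing and to show some near matches. It is unwilling to invent a car or to withhold one. How many queries can it force on a competitor who wants to count its inventory?

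Jin, Zhang, Mone and Das [6] introduced *randomized generalization* to protect aggregates using only real tuples. Each tuple is returned for a random set of values near its true one. The sizes of these sets are chosen so that small and large databases have matching power sums. Their work leaves two basic questions open.

1. **Is a large mandatory attribute necessary?** Their algorithms generalize an attribute, such as ZIP code, that every query must specify. The guarantee is of order $u^{2/3}$ queries for a group of $u$ interchangeable values, and the analysis makes no use of the top-$k$ limit. It gives nothing for Example 1.

2. **How much protection is possible?** No attack was known that limits every generalization scheme on such a form. Hence there was no way to tell whether a scheme makes good use of the utility it gives up.

We answer both questions for independent uniform tuples, in the model of §2.

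### 1.2 Highlights of Proposed Approach

Our defense, RG-SHIELD, uses the top-$k$ limit in place of a mandatory attribute. High-ranked tuples fill the answer to every broad query, so an adversary must specify many attributes to see anything else. Each remaining tuple is given a few secret positions at which it can be found.

This alone fails, because the adversary can start from the visible values of a tuple and follow it to all of its positions. We therefore surround the tuple with a *shield*: it matches every query that its display makes reasonably likely. Searching through the shield is expensive. Yet the shield is met so rarely by chance that it cannot be counted.

Our attack, PROBE-TRACE, shows that no scheme does substantially better. If few queries return a tuple, the attack can trace them all and correct for the repetition. If many do, the tuple is easy to find and can be counted at those queries. The two costs balance at the exponent that the shield achieves.

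### 1.3 Summary of Contributions

The results below concern fixed domain sizes, $\log n\lesssim m\le k\le n^{o(1)}$, and a database size that is publicly known up to a constant factor. The defense assumes independent tuples from a known distribution, ranked independently of their values.

- We develop RG-SHIELD, which needs no mandatory attribute, never omits an original result, and withstands adaptive adversaries even when tuples carry keys (Theorem 3.1).

- We prove that blanking any fixed fraction of each tuple gives protection for $n^{\Omega(1)}$ queries. The attributes may be correlated, provided their conditional probabilities are bounded away from zero (Corollary 3.1.2).

- We develop PROBE-TRACE, which defeats every scheme that has fixed displays within the loss budget and fixed, short answers containing the original ones. It needs only that queries with about $\log n$ predicates do not overflow (Theorem 4.2).

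- For uniform data we show that the two bounds agree up to a factor $n^{o(1)}$, for every loss budget (Theorem 5.1).

§2 gives the model, §3 the defense and §4 the attack. §5 combines them. Related work is discussed in §6, and §7 concludes. Pseudo-code and proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Model of Hidden Databases

A database $D$ has $n$ tuples over $m$ attributes, each with domain $[w]=\{1,\dots,w\}$. A query $q$ specifies values for any subset of the attributes, so there are $(w+1)^m$ queries. Its *original answer* $\mathrm{Top}(q)$ lists the $k$ highest-ranked tuples that satisfy it, or all of them if there are fewer. The query *overflows* if more than $k$ tuples satisfy it.

Scores are not shown. Each tuple has an opaque key, which reveals whether two returned tuples are the same and nothing else.

The size is publicly known to lie in $[N,\gamma N]$, where $\gamma>1$ is the *obfuscation factor*. We fix $w\ge2$ and $\gamma$, let $N\to\infty$, and assume throughout that

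$$d:=\lceil\log_w(\gamma N)\rceil\le m\le k\le N^{o(1)}.\tag{1}$$

We say that $D$ is *drawn from* a distribution $P$ if its tuples, listed in rank order, are independent with law $P$. The owner knows $P$. We write $P(q)$ for the probability that a tuple satisfies $q$.

### 2.2 Objective of Aggregate Suppression

The adversary knows the scheme, $P$, and every parameter except $n$. Its *view* is its sequence of queries and answers.

**DEFINITION 1.** A scheme *withstands $c$ queries* if the following holds uniformly over adaptive adversaries that issue at most $c$ queries. The views for any two sizes in $[N,\gamma N]$ have total variation distance $o(1)$. Probabilities are taken over the database and all coins.

This protects broad COUNT and SUM aggregates simultaneously. If $v:[w]^m\to[0,1]$ and $N\,\mathbb E v\to\infty$, then $\sum_{t\in D}v(t)=(1+o(1))\,n\,\mathbb Ev$ with probability $1-o(1)$, by Chebyshev's inequality. Indistinguishable sizes therefore give values that differ by a factor $\gamma-o(1)$.

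### 2.3 Objective of Utility Preservation

A *generalization scheme* is a randomized algorithm that reads $D$ and fixes two things before any query is issued:

- for each tuple $t$, a *display* $Y(t)=B_1\times\dots\times B_m$ that contains $t$, where $B_j\subseteq[w]$;
- for each query $q$, a list $\mathrm{Ans}(q)$ of tuples of $D$, each shown by its key and display.

The choices may depend on each other and on $D$ in any way.

**DEFINITION 2.** Let $1\le u<w$ and $0\le g\le m$ be integers. A scheme is *admissible with budget $(u,g)$* if it always satisfies the following.

- **U1.** $\mathrm{Ans}(q)\supseteq\mathrm{Top}(q)$ for every $q$.
- **U2.** $|\mathrm{Ans}(q)|\le K$ for every $q$, for a public page size $K=N^{o(1)}$.
- **U3.** $|Y(t)|\le u^{m-g}(u+1)^g$ for every $t$.

U3 bounds the information $\sum_j\log_2|B_j|$ lost from a tuple, and lets the scheme spread this loss over the attributes as it likes. Every budget between $0$ and $m\log_2w$ bits is within one bit of a budget of this form.

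A scheme has *inflation* $C$ if $\mathbb E|\mathrm{Ans}(q)|\le C\,\mathbb E|\mathrm{Top}(q)|$ for all $q$.

### 2.4 Running Example and Critical Cost

In our running example the attributes are Boolean and $P$ is uniform. Here $u=1$, and U3 permits $g$ values of each tuple to be replaced by a blank.

For any budget, and $0\le b\le d$, put

$$p_b=\frac{\binom gb\binom{m-g}{d-b}}{\binom md},\qquad V_b=u^{d-b}(u+1)^b.$$

In the example, $p_b$ is the probability that $d$ random attributes include $b$ blanks of a given tuple. The number of ways to fill those blanks is $V_b=2^b$.

Let $b^*$ maximize $p_b$, so that $p_{b^*}\ge1/(d+1)$. Define

$$r=\min\{b: p_bV_b^2\ge p_{b^*}\},\qquad Q^*=V_r.\tag{2}$$

Then $r\le b^*$. We call $Q^*$ the *critical cost*.

## 3. SHIELDED GENERALIZATION

### 3.1 Problem of Generalization without a Mandatory Attribute

Consider the direct adaptation of [6] to the running example. A tuple $t$ receives $R$ *positions* in its display, one of which is its true value. It matches a query when some position satisfies that query.

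Suppose $t$ has at least $d$ visible values. An adversary who has seen $t$ can isolate it by querying these values. It then adds predicates on the blank attributes one at a time, keeping each branch that still returns $t$. About $2gR$ queries list all the positions. The adversary now knows how many queries return $t$ and can undo the padding.

### 3.2 Basic Idea of the Shield

A *display rule* draws a display $Y$ at random from a tuple $X\sim P$. Write $P(\cdot\mid Y)$ for the law of $X$ given $Y$. For a parameter $Q$, we say that $q$ *exposes* $Y$ if $P(q\mid Y)>1/Q$.

We let a tuple match every query that exposes its display, whatever its positions are. Such a query reveals nothing about the positions. Any other query finds a given position with probability at most $1/Q$.

The difficulty is that a larger database has more shields, so the adversary might count the shields themselves. We need them to be rare among the queries that can reach them. Set

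$$K=\lceil2000\,\gamma k\ln(w+1)\rceil .$$

Call $q$ *narrow* if $P(q)\le8K/N$, and *broad* otherwise.

**DEFINITION 3.** A display rule is *$Q$-guarded* if every narrow query $q$ satisfies

$$\Pr[q\text{ exposes }Y]\le P(q)/Q.$$

This explains (2). In the example, a shield covering about $r$ blanks takes about $2^r$ queries to search. A random query with $d$ predicates meets such a shield with probability about $p_r2^r$. The costs of searching and of meeting a shield are equal when $p_r4^r\approx1$.

### 3.3 Algorithm RG-SHIELD

RG-SHIELD applies the display rule independently to each tuple. The first $\lfloor N/2\rfloor$ tuples form the *head*. They match only the queries they satisfy, and with high probability they fill the answer to every broad query. The other $n'=n-\lfloor N/2\rfloor$ tuples form the *tail*, and receive positions and shields.

To choose the number of positions, let $a=\lceil160\gamma\rceil$ and $h=\lceil2\log_2N\rceil$, and put

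$$\mathcal R=\{1,2a\}\cup\{aj^2:1\le j\le h\},\qquad \ell_R=\prod_{R'\in\mathcal R\setminus\{R\}}\frac{R'}{R'-R}.$$

For real $\lambda\in[N/2,\gamma N]$ define

$$\mu_\lambda(R)=\gamma N|\ell_R|+\lambda\ell_R\quad(R\ne1),\qquad \mu_\lambda(1)=\lambda-\sum_{R\ne1}\mu_\lambda(R).\tag{3}$$

Appendix B.1 shows that $\mu_\lambda/\lambda$ is a probability distribution with mean $O(\gamma)$. The power sums $\sum_R\mu_\lambda(R)R^i$ for $1\le i\le h$ do not depend on $\lambda$.

Each tail tuple independently draws $R$ from $\mu_{n'}/n'$. Its positions are its true value and $R-1$ independent draws from $P(\cdot\mid Y)$. It matches $q$ if a position satisfies $q$ or if $q$ exposes its display.

The answer to $q$ is the list of the $K$ highest-ranked matches. If that list misses a member of $\mathrm{Top}(q)$, the scheme falls back to $\mathrm{Top}(q)$.

### 3.4 Privacy Guarantees of RG-SHIELD

**THEOREM 3.1.** *Assume (1). Let $D$ be drawn from any distribution $P$, and let the display rule be $Q$-guarded, where $1\le Q\le N$. Then RG-SHIELD satisfies U1 and U2, has inflation $O(\gamma)$, and withstands $Q/k^3$ queries. The constant in the inflation depends only on $w$.*

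The proof is in Appendix B. The theorem reduces suppression against adaptive adversaries to a condition on one query at a time. Appendix C checks that condition in two cases.

**COROLLARY 3.1.1.** *Assume (1), and let $P$ be uniform. For every budget $(u,g)$, some admissible scheme with inflation $O(\gamma)$ withstands $Q^*/k^5$ queries.*

**COROLLARY 3.1.2.** *Assume (1), and fix $\beta,\delta\in(0,1)$. Suppose that under $P$ each value of each attribute has probability at least $\beta$, given any values of the other attributes. Then a scheme that blanks $\lfloor\delta m\rfloor$ values per tuple satisfies U1 and U2, has inflation $O(\gamma)$, and withstands*

$$N^{\beta\delta/(3\ln(1/\beta))-o(1)}$$

*queries.*

For uniform data the inflation is optimal up to a constant. At size $\lfloor\gamma N\rfloor$, a fixed query with $d$ predicates has a nonempty answer with probability at least $\gamma Nw^{-d}/2\ge1/(2w)$. At size $N$, its original answer has expected length at most $Nw^{-d}$. Withstanding even this one query therefore requires inflation $\gamma/2-o(1)$.

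## 4. PROBE-TRACE

An arbitrary scheme need not have positions or shields. It may return a tuple for any collection of queries, and its answers to related queries need not be consistent. Our attack relies only on U1–U3.

### 4.1 Routes and Levels

Fix a tuple $t$. Call the $g$ attributes with the largest displayed sets *wide*, breaking ties by index, and call the others *tight*.

A *route* for $t$ consists of independent random orderings of the two groups. For each *level* $b\in[r,b^*]$, let $S_b$ consist of the first $b$ wide and the first $d-b$ tight attributes. Consecutive sets differ by one exchange.

A *candidate* at level $b$ is a query on $S_b$ whose values lie in the display of $t$. A candidate is a *hit* if its answer contains $t$. If no query with $d$ predicates overflows, U1 ensures that the true values of $t$ give a hit at every level.

At level $r$ there are few enough candidates to try them all, but a random query seldom lands there. At level $b^*$ the situation is reversed. Call a level *low* if $V_b\le(Q^*)^2$, and *high* otherwise. The following lemma shows that every level has either few candidates or a good chance of being sampled.

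**LEMMA 4.1.** *Every level satisfies $1/p_b\le(d+1)(Q^*)^2$. Every high level satisfies $1/p_b\le(d+1)Q^*$.*

The proof is in Appendix D.1.

### 4.2 Algorithm PROBE-TRACE and its Guarantee

Put $T=\lceil Q^*w^{d^{3/4}}\rceil=Q^*N^{o(1)}$. A route is *regular* if every level $b$ has at most $V_bw^{d^{3/4}}$ candidates. For large $N$, a regular route has at most $T$ candidates at level $r$, and at most $T^2$ at all low levels together. The attack uses two operations on a regular route.

**Probe.** Number the candidates at low levels, and draw a uniform integer from $[T^2]$. If it is the number of a candidate, issue that candidate. The probe succeeds if it issues a hit.

**Trace.** Try all candidates at level $r$, and let $F_r$ be the set of hits. Given $F_b$, delete from each member its predicate on the attribute that leaves $S_b$. Add a predicate on the entering attribute in every way the display allows, and let $F_{b+1}$ be the set of hits obtained. Stop at the first level where $|F_b|\ge dT$ or $b=b^*$.

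A tuple with many hits at low levels is counted through a successful probe. Any other tuple can be traced to a level at which its hits are easy to sample, and is counted there. Algorithm 2 in Appendix A estimates the two contributions from random queries.

**THEOREM 4.2.** *Assume (1). Let $D$ be any database of size $n\in[N,\gamma N]$ in which no query with $d$ predicates overflows. Against every admissible scheme with budget $(u,g)$, PROBE-TRACE issues at most $Q^*N^{o(1)}$ queries and outputs $(1\pm o(1))n$ with probability $1-o(1)$.*

The proof is in Appendix D. Two features are worth noting. The attack needs the budget and the page size but no other knowledge of the scheme. It also makes no assumption about the distribution of the data or about the ranking.

## 5. OPTIMAL QUERY COST

**THEOREM 5.1.** *Assume (1), and let $D$ be drawn from the uniform distribution. For every budget $(u,g)$, with $Q^*$ as in (2):*

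*(a) Some admissible scheme with inflation $O(\gamma)$ withstands $Q^*N^{-o(1)}$ queries.*

*(b) A single attack with $Q^*N^{o(1)}$ queries estimates $n$ within a factor $1\pm o(1)$, with probability $1-o(1)$, against every admissible scheme.*

For the running example the exponent has a simple form. Write

$$\mathrm{KL}(x\Vert\delta)=x\log_2\frac x\delta+(1-x)\log_2\frac{1-x}{1-\delta}.$$

**COROLLARY 5.1.1.** *Let $w=2$ and $g=\lfloor\delta m\rfloor$ for a fixed $\delta\in(0,1)$. Let $\rho$ be the unique root in $(0,\delta)$ of*

$$\mathrm{KL}(\rho\Vert\delta)=2\rho .$$

*Then $Q^*\ge N^{\rho-o(1)}$. If $m/\log N\to\infty$, then $Q^*=N^{\rho+o(1)}$.*

Both proofs are in Appendix E. We draw two conclusions.

First, a free choice of attributes is worth a polynomial factor to the adversary. A typical query with $d$ predicates meets $\delta d$ blanks, which suggests a cost of $N^\delta$. With many attributes the true exponent is smaller. It is about $0.17$ at $\delta=1/2$, and about $0.27\delta$ for small $\delta$. No admissible scheme avoids this loss.

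Second, the loss disappears when all attributes can be coarsened equally. For a budget $(u,0)$ we have $Q^*=u^d=N^{\log u/\log w+o(1)}$. The exponent is then exactly the fraction of information withheld.

## 6. RELATED WORK

**Aggregate Estimation and Suppression:** Dasgupta et al. [2] estimate aggregates through a top-$k$ interface, and Sheng et al. [12] determine the cost of crawling one. Suppression was first studied with dummy tuples [3], and later for search engines that may withhold documents [18]. Our model excludes both devices. The closest work is [6], from which we take randomized generalization and the matching of power sums. Coarsening and blanking are standard tools for individual privacy [15].

**Moment Matching:** Matching moments gives lower bounds for estimating support size from samples [11, 16, 17] and for approximate inclusion–exclusion [10]. Our weights $\ell_R$ are a variant of the square-node dual polynomial for OR [13, 1], and we claim no novelty for them. Gao and Gao [4] use such weights against adaptive intersection counts. Kayal et al. [8] approximate an acceptance probability by a polynomial in one multiplicity in the quantum query model. Appendix B.4 has the same aim for our interface. The derivative in Appendix B.5 is the standard Poisson perturbation formula [9].

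**Approximate Counting:** Scoring a trial by its number of probes is the self-adjusting estimator of Karp, Luby and Madras [7], which we truncate. Exploring a tree until it is wide enough to sample is in the spirit of Stockmeyer [14].

To our knowledge, the shield, the attack on arbitrary schemes, and the matching exponent are new.

## 7. CONCLUSION

Randomized generalization can protect aggregates for polynomially many queries without a mandatory attribute. For uniform data under (1), we found the best exponent for every loss budget among admissible schemes.

The results are asymptotic, and the constants are not tuned for deployment. They do not cover schemes that react to the query history, and the defense needs the data distribution. The exact exponent for correlated data remains open.

# APPENDIX

Throughout, $N$ is sufficiently large. We use the following results of Hoeffding [5]. Let $\Sigma$ be the sum of $s$ draws without replacement from a finite population of numbers in $[0,1]$.

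- For a continuous convex function $\varphi$, $\mathbb E\varphi(\Sigma)$ is at most its value for draws with replacement.
- For $y>0$, $\Pr[\Sigma\ge\mathbb E\Sigma+y]\le e^{-2y^2/s}$.
- If the population has mean $\delta$ and $0\le x\le\delta$, then $\Pr[\Sigma\le xs]\le2^{-s\,\mathrm{KL}(x\Vert\delta)}$.

## A. PSEUDO-CODE OF RG-SHIELD AND PROBE-TRACE

**Algorithm 1: RG-SHIELD**

1. Draw a display for each tuple, independently.
2. Let each of the first $\lfloor N/2\rfloor$ tuples match exactly the queries it satisfies.
3. For each other tuple $t$, draw $R\sim\mu_{n'}/n'$. Take as positions $t$ and $R-1$ independent draws from $P(\cdot\mid Y(t))$. Let $t$ match $q$ if a position satisfies $q$ or $P(q\mid Y(t))>1/Q$.
4. Answer $q$ with its first $K$ matches. If these omit a member of $\mathrm{Top}(q)$, answer with $\mathrm{Top}(q)$ instead.

**Algorithm 2: PROBE-TRACE**

A *trial* has type I or II, and starts with score $0$.

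1. Choose a uniform set $S$ of $d$ attributes and uniform values for them. Issue this query $q$.
2. For each returned tuple $t$, let $b$ be the number of its wide attributes in $S$. Skip $t$ unless $r\le b\le b^*$ and the values of $q$ lie in its display.
3. Draw a route for $t$ conditioned on $S_b=S$. Skip $t$ if the route is not regular.
4. *Type I.* If $b$ is low, then with probability $1/(p_bT^2)$ probe until one probe succeeds or $T$ probes have been made. Add the number of probes to the score.
5. *Type II.* Make $T$ probes. If all fail, run Trace. If it stops at level $b$, with $q\in F_b$ and $1/(p_b|F_b|)\le d+1$, add $1/(p_b|F_b|)$ to the score.

Run $TKd$ trials of type I and $Kd^2$ trials of type II, independently. Output $w^d$ times the sum of the two average scores. Abort if the number of queries reaches $K^2d^5T$.

The probability in step 4 is at most $1$, by Lemma 4.1.

## B. PROOF OF THEOREM 3.1

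### B.1 The Distribution of Multiplicities

Lagrange interpolation at $0$ gives

$$\sum_{R\in\mathcal R}\ell_R\,G(R)=G(0)\quad\text{for every polynomial }G\text{ of degree at most }h.\tag{4}$$

In particular $\sum_R\ell_R=1$. Hence $\partial\mu_\lambda(R)/\partial\lambda=\ell_R$ for every $R$, including $R=1$.

For $1\le j\le h$,

$$\prod_{i\le h,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(h!)^2}{(h-j)!\,(h+j)!}\le2.$$

So for $R=aj^2$,

$$R|\ell_R|\le\frac R{R-1}\cdot\frac2{|j^2-2|}\cdot2\le\frac8{|j^2-2|}.$$

These bounds sum to at most $8\big(1+\frac12+\sum_{j\ge3}\frac1{j(j-1)}\big)=16$. For $R=2a$,

$$R|\ell_R|\le2\prod_{j\le h}\frac{j^2}{|j^2-2|}\le4\prod_{j\ge3}\frac{j^2}{j^2-4}=24.$$

Thus $\sum_{R\ne1}R|\ell_R|\le40$. It follows that $\sum_{R\ne1}|\ell_R|\le40/a\le1/(4\gamma)$ and $\sum_R|\ell_R|\le2$.

For $R\ne1$ we have $0\le\mu_\lambda(R)\le2\gamma N|\ell_R|$. Therefore $\mu_\lambda(1)\ge\lambda-N/2\ge0$, and $\mu_\lambda/\lambda$ is a probability distribution. Its mean is at most $1+80\gamma N/\lambda\le161\gamma$.

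### B.2 Utility

U1 and U2 hold by construction. We first show that, with probability $1-o(1)$, no query uses the fallback.

Call the head *good* if every broad query is satisfied by at least $K$ head tuples. For one broad query the expected number is at least $2K$, so the Chernoff bound gives failure probability at most $e^{-K/4}$. There are at most $(w+1)^k$ queries, so the head is good with probability $1-o(1)$. A good head answers every broad query by itself, without the fallback.

Now let $q$ be narrow. If $P(q)=0$, then almost surely nothing matches it, so assume $P(q)>0$. Each position has marginal law $P$. A tail tuple therefore matches $q$ with probability at most

$$161\gamma P(q)+P(q)/Q\le162\gamma P(q).$$

Extend the tail to an infinite independent sequence. Given which tuples match, each match satisfies $q$ independently with probability at least $1/(162\gamma)$. Except with probability $e^{-K/(1296\gamma)}$, the first $K$ matches therefore include $k$ tuples that satisfy $q$. In that case the fallback is not used for $q$ in the finite database. A union bound over all queries proves the claim.

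For the inflation, $|\mathrm{Ans}(q)|$ is at most $K$ and at most the number of matches. Broad queries have $nP(q)\ge k$. So for both kinds of query,

$$\mathbb E|\mathrm{Ans}(q)|=O(\gamma)\min\{k,nP(q)\}.$$

On the other hand, $\min\{k,x\}\ge k(1-e^{-x/k})$ and $1-e^{-1/k}\ge1/(2k)$. The binomial generating function then gives

$$\mathbb E|\mathrm{Top}(q)|\ge k\big(1-e^{-nP(q)/(2k)}\big)\ge\tfrac13\min\{k,nP(q)\}.$$

Hence the inflation is $O(\gamma)$.

### B.3 Passing to a Tail of Poisson Size

Removing the fallback changes the law of the view by $o(1)$. The head has the same law for every $n$. We may therefore remove the fallback and fix a good head with its displays. We also fix a deterministic adversary that makes $c$ queries, $1\le c\le Q/k^3$, and then accepts or rejects. All bounds below are uniform in these choices.

Represent a tail tuple by a *record* $(\tau,Y,R,x_1,\dots,x_R)$. Here $\tau$ is an independent uniform number in $[0,1]$, and smaller $\tau$ means higher rank. Given $Y$ and $R$, all the positions, including the true one, are independent with law $P(\cdot\mid Y)$. The tail consists of $n'$ independent records. Call their common law $\nu$.

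**LEMMA B.1.** *Replacing the $n'$ records by a $\mathrm{Poisson}(n')$ number of independent records of law $\nu$ changes the law of the view by $o(1)$.*

PROOF. Let $Z$ be the set of records that are returned at least once. It determines the view, and $|Z|\le M_0:=cK=O(N/k^2)$.

For a finite set $z$ of records, run the adversary with tail $z$. Call $z$ *closed* if all its records are returned. Let $E(z)$ be the set of records that would enter an answer of this run. That is, they match an issued query whose answer either has fewer than $K$ tuples or ends with a tuple of lower rank.

By induction over the queries, $Z=z$ holds exactly when $z$ is closed, the tail contains $z$, and no other record of the tail lies in $E(z)$.

Write $M=|z|$ and $\Lambda=n'\nu(E(z))$. With respect to $\nu^{\otimes M}/M!$, the density of $Z$ at a closed set $z$ is

$$\frac{n'!}{(n'-M)!}\Big(1-\frac\Lambda{n'}\Big)^{n'-M}\qquad\text{or}\qquad(\theta n')^Me^{-\theta\Lambda},$$

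according as the tail has exactly $n'$ records or $\mathrm{Poisson}(\theta n')$ records.

The second density integrates to $1$ for every $\theta>0$. Under the $\mathrm{Poisson}(n')$ law we therefore have

$$\mathbb E\big[\theta^Me^{-(\theta-1)\Lambda}\big]=1.$$

Take $\theta=1\pm M_0^{-1/2}$ and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $\mathbb E\exp\big(\pm(M-\Lambda)/\sqrt{M_0}\big)\le e$. So with probability $1-o(1)$ we have $(M-\Lambda)^2\le kM_0=o(N)$, and then also $M,\Lambda=o(N)$.

On this event, the ratio of the first density to the second at $\theta=1$ is

$$\frac{\Pr[\mathrm{Poisson}(n'-\Lambda)=n'-M]}{\Pr[\mathrm{Poisson}(n')=n']}=1+o(1).$$

The last step uses Stirling's formula and $0\le y-x+x\ln(x/y)\le(x-y)^2/y$, with $x=n'-M$ and $y=n'-\Lambda$.

The total variation distance is the Poisson expectation of the positive part of one minus the ratio. It is therefore $o(1)$. ∎

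### B.4 The Effect of One Record

Fix a finite tail. Add one record with fixed $\tau$ and display $y$, whose $R$ positions are independent draws from $P(\cdot\mid y)$. Let $f(R)$ be the acceptance probability. We allow $R=0$, in which case the record matches only the queries that expose $y$.

**LEMMA B.2.** *There is a polynomial $G$ of degree at most $h$ such that $G(0)=f(0)$ and $|f(R)-G(R)|\le(h+3)/N^2$ for all $R\in\mathcal R$.*

PROOF. Put $\eta=c/Q\le k^{-3}$. Since $R\le ah^2=O(k^2)$, we have $R\eta\le1/2$.

For $I\subseteq[R]$, consider the run in which the new record has only the positions indexed by $I$. Let $U(I)$ be the set of points that satisfy some query of this run that does not expose $y$. Then $P(U(I)\mid y)\le\eta$.

We use one observation. For $I\subseteq I'$, the two runs agree until a query that does not expose $y$ is satisfied by a position indexed by $I'\setminus I$. That query is issued in both runs.

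Let $I^*=\{i:x_i\in U([R])\}$. By the observation, $I^*=I$ holds exactly when $x_i\in U(I)$ for all $i\in I$ and $x_i\notin U(I)$ for all $i\notin I$. In that case the runs on $I$ and $[R]$ are identical.

Let $\chi_j$ indicate that $x_1,\dots,x_j\in U([j])$ and that the run on $[j]$ accepts. Let $\pi_j=P(U([j])\mid y)$. Both depend only on $x_1,\dots,x_j$. By symmetry and independence,

$$f(R)=\sum_{j=0}^R\binom Rj\,\mathbb E\big[\chi_j(1-\pi_j)^{R-j}\big].\tag{5}$$

Suppose $\chi_j=1$. Order the $j$ positions by the first non-exposing query that each satisfies, breaking ties arbitrarily. By the observation, each position lies in $U(I)$, where $I$ indexes the positions before it. For a fixed order this has probability at most $\eta^j$. Hence

$$\mathbb E\chi_j\le j!\,\eta^j,\qquad\binom Rj\mathbb E\chi_j\le(R\eta)^j.$$

Now define

$$G(R)=\sum_{i+j\le h}\binom R{i+j}\binom{i+j}j\,\mathbb E\big[\chi_j(-\pi_j)^i\big].$$

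This polynomial has degree at most $h$, and $G(0)=\mathbb E\chi_0=f(0)$. It is obtained from (5) by dropping the terms with $j>h$ and truncating each remaining binomial expansion after the power $h-j$.

The dropped terms total at most $2(R\eta)^{h+1}$. By Taylor's theorem, truncating $(1-\pi_j)^{R-j}$ changes it by at most $(R\eta)^{h+1-j}$. Each of the at most $h+1$ truncated terms therefore contributes an error of at most $(R\eta)^{h+1}$. The total error is at most $(h+3)2^{-h-1}\le(h+3)/N^2$. ∎

### B.5 Changing the Database Size

Let $\Phi(\lambda)$ be the acceptance probability when the tail has $\mathrm{Poisson}(\mu_\lambda(R))$ records of multiplicity $R$, independently for each $R\in\mathcal R$. By Lemma B.1, the acceptance probability at size $n$ is $\Phi(n')+o(1)$.

Let $f_\lambda(R)$ be the acceptance probability after one independent random record of multiplicity $R$ is added to this Poisson tail.

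For bounded $\varphi$ and $J\sim\mathrm{Poisson}(x)$, termwise differentiation gives $\frac{d}{dx}\mathbb E\varphi(J)=\mathbb E[\varphi(J+1)-\varphi(J)]$. Consequently

$$\Phi'(\lambda)=\sum_R\ell_R\big(f_\lambda(R)-\Phi(\lambda)\big)=f_\lambda(0)-\Phi(\lambda)+O(h/N^2).$$

The second equality uses (4) and Lemma B.2, averaged over the tail, $\tau$ and $y$.

It remains to bound the effect of a record with no positions. Broad queries are answered by the head. So the record changes the run only if its display is exposed by a narrow query of the run without it. That run is independent of the display, and Definition 3 gives

$$|f_\lambda(0)-\Phi(\lambda)|\le\frac{8cK}{NQ}.$$

Integrating over an interval of length at most $\gamma N$, we find that $\Phi$ varies by at most

$$8\gamma cK/Q+O(h/N)=o(1).$$

This holds for every test on the view, which proves Theorem 3.1. ∎

## C. PROOFS OF COROLLARIES 3.1.1 AND 3.1.2

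### C.1 Uniform Data

We may assume $Q^*\ge k^5$. Put $Q=Q^*/(8w\gamma K)$. Since $Q^*\le w^d\le w\gamma N$, we have $1\le Q\le N$. Also $Q/k^3\ge Q^*/k^5$.

Use the following display rule. Choose $g$ attributes uniformly to have sets of size $u+1$, and give the others size $u$. Let each $B_j$ be a uniform set of its size containing the true value. Then U3 holds, and $P(\cdot\mid Y)$ is uniform on $Y$.

Let $q$ be a narrow query on the attribute set $S$, and put $V=\prod_{j\in S}|B_j|$. The value $P(q\mid Y)$ is either $0$ or $1/V$, and its mean given the set sizes is $P(q)$. Hence

$$\Pr[q\text{ exposes }Y]=P(q)\,\mathbb E\big[V\mathbf 1_{V<Q}\big]\le P(q)\,Q\Pr[V<Q].\tag{6}$$

Shrink or enlarge $S$ to a fixed set $S'$ of $d$ attributes. Shrinking cannot increase the product of the set sizes. Enlarging multiplies it by at most $w^{d-|S|}=w^dP(q)\le8w\gamma K$. So $V<Q$ implies that the product over $S'$ is less than $Q^*$.

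That product equals $V_b$ with probability $p_b$. The sequence $p_b$ is nondecreasing up to $b^*$, as shown in D.1. For $r\ge1$, the minimality of $r$ gives

$$\Pr[V<Q]\le\sum_{b<r}p_b\le d\,p_{r-1}\le\frac d{V_{r-1}^2}\le\frac{4d}{(Q^*)^2}\le\frac1{Q^2}.$$

For $r=0$ the probability is $0$. By (6) the rule is $Q$-guarded, and Theorem 3.1 applies. ∎

### C.2 Correlated Data

Blank a uniform set of $\delta'm=\lfloor\delta m\rfloor$ attributes, independently of the tuple. A narrow query with $s$ predicates has $\beta^s\le P(q)\le8K/N$. Hence

$$s\ge s_0:=\frac{\ln(N/(8K))}{\ln(1/\beta)}.$$

If $b$ of its attributes are blank, the chain rule gives $P(q\mid Y)\le(1-\beta)^b$. Given the set of blanks, $P(q\mid Y)$ has mean $P(q)$. Markov's inequality and Hoeffding's comparison now yield

$$\Pr[q\text{ exposes }Y]\le Q^2\,\mathbb E\big[P(q\mid Y)^2\big]\le Q^2P(q)\,\mathbb E(1-\beta)^b\le Q^2P(q)\,e^{-\beta\delta's_0}.$$

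The rule is therefore $Q$-guarded for

$$Q=e^{\beta\delta's_0/3}=N^{\beta\delta/(3\ln(1/\beta))-o(1)}.$$

The hypothesis forces $\beta\le1/2$, so $1\le Q\le N$. Theorem 3.1 applies, and $k^3=N^{o(1)}$. ∎

## D. PROOF OF THEOREM 4.2

### D.1 Proof of Lemma 4.1

The set of $b$ with $p_b>0$ is an interval. For consecutive members,

$$\frac{p_{b+1}}{p_b}=\frac{\phi(b)}{b+1},\qquad\phi(b)=\frac{(g-b)(d-b)}{m-g-d+b+1},$$

and $\phi$ is decreasing. So $p_b$ is nondecreasing up to $b^*$. The function $J(b)=\log_2(p_{b^*}/p_b)$ is convex and nonincreasing on $[r,b^*]$, with $J(b^*)=0$.

By (2), $J(r)\le2\log_2Q^*$. Together with $p_{b^*}\ge1/(d+1)$, this proves the first claim.

If $u\ge2$, then $V_b\le(u+1)^d\le u^{2d}\le(Q^*)^2$, and there are no high levels.

Let $u=1$. Then $Q^*=2^r$ and $J(r)\le2r$, and the high levels are those with $b>2r$. It suffices to prove $J(2r)\le r$ when $2r<b^*$. This is immediate for $r=0$. For $r\ge1$ there are two cases.

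If $b^*\le3r$, convexity gives

$$J(2r)\le\frac{b^*-2r}{b^*-r}\,J(r)\le r.$$

If $b^*\ge3r+1$, then $\phi(b)\ge\phi(b^*-1)\ge b^*$ for $r\le b<b^*$. The inequality of arithmetic and geometric means gives

$$J(r)-J(2r)\ge\sum_{i=r+1}^{2r}\log_2\frac{b^*}i\ge r\log_2\frac{2b^*}{3r+1}\ge r.$$

So $J(2r)\le r$ in this case too. ∎

### D.2 Most Routes Are Regular

Fix a tuple. Let $L_b=\sum_{j\in S_b}\log_w|B_j|$, which is the logarithm of the number of candidates at level $b$. We claim that

$$\mathbb EL_b\le\log_wV_b+1.\tag{7}$$

If $g=0$ or $g=m$, this follows directly from U3. Otherwise, let $a_0$ and $a_1$ be the averages of $\log_w|B_j|$ over the tight and the wide attributes.

We have $a_0\le\log_wu$. If not, some tight set has size at least $u+1$, so every wide set does too, and U3 fails.

Extend the formula for $V_b$ to real $b$. The function

$$\psi(b)=(d-b)a_0+ba_1-\log_wV_b$$

is affine with slope at most $1$. We have just shown that $\psi(0)\le0$, and U3 gives $\psi(dg/m)\le0$. A mode of the hypergeometric distribution exceeds its mean $dg/m$ by at most $1$. Thus $\psi\le1$ on $[0,b^*]$, which proves (7).

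Each $L_b$ is a sum over two samples drawn without replacement. By Hoeffding's inequality and a union bound, the route fails to be regular with probability at most $2(d+1)e^{-\Omega(\sqrt d)}=o(1)$. This is uniform over all displays that satisfy U3.

### D.3 Expected Scores

Condition on the coins of the scheme, so that all displays and answers are fixed.

For a tuple and a regular route, let $H$ be the number of hits at low levels. Level $r$ is low, so $H\ge1$. A probe succeeds with probability $H/T^2$. At least one of $T$ probes succeeds with probability

$$\alpha=1-(1-H/T^2)^T.$$

For a fixed tuple $t$, the set $S$ in a trial contains $b$ wide attributes with probability $p_b$. Given this, $S$ has the law of $S_b$, so the completed route has the law of an unconditioned route. Each query on $S$ is chosen with probability $w^{-d}$. The score $W$ of a trial therefore satisfies

$$w^d\,\mathbb EW=\sum_{t\in D}\mathbb E_{\rm route}\Big[\mathbf 1_{\rm regular}\sum_{b=r}^{b^*}p_b\sum_{q\text{ a hit at level }b}\sigma(t,q)\Big],\tag{8}$$

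where $\sigma(t,q)$ is the expected amount added for $t$, given $q$ and the route.

**Type I.** Once probing starts, the expected number of probes is $\sum_{i<T}(1-H/T^2)^i=\alpha T^2/H$. So $\sigma=\alpha/(p_bH)$ at each of the $H$ low-level hits, and $\sigma=0$ elsewhere. By (8),

$$w^d\,\mathbb EW_{\rm I}=\sum_t\mathbb E[\mathbf 1_{\rm regular}\,\alpha].\tag{9}$$

**Type II.** By induction, every set $F_b$ contains the query given by the true values of $t$, so it is nonempty. Call the trace *usable* if $1/(p_b|F_b|)\le d+1$ at its stopping level $b$.

For a usable trace, $\sigma=(1-\alpha)/(p_b|F_b|)$ at each member of this last set $F_b$. In all other cases $\sigma=0$. By (8),

$$w^d\,\mathbb EW_{\rm II}=\sum_t\mathbb E[\mathbf 1_{\rm regular}\mathbf 1_{\rm usable}(1-\alpha)].\tag{10}$$

Suppose a trace is not usable. It did not stop at $b^*$, because $1/p_{b^*}\le d+1$. So it stopped with $|F_b|\ge dT$, and Lemma 4.1 shows that $b$ is low. Hence $H\ge dT$ and $1-\alpha\le e^{-d}$.

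Adding (9) and (10), and using D.2, we obtain

$$(1-o(1))\,n\le w^d(\mathbb EW_{\rm I}+\mathbb EW_{\rm II})\le n.\tag{11}$$

### D.4 Variance and Query Cost

By U2, $0\le W_{\rm I}\le KT$ and $0\le W_{\rm II}\le K(d+1)$. The variance of each score is at most its upper bound times its mean. By (11), the output without the abort rule has variance at most

$$w^dn\Big(\frac{KT}{TKd}+\frac{K(d+1)}{Kd^2}\Big)\le\frac{3w\gamma n^2}d=o(n^2).$$

By Chebyshev's inequality it equals $(1\pm o(1))n$ with probability $1-o(1)$.

A trial of type I issues at most $1+W_{\rm I}$ queries, and $\mathbb EW_{\rm I}\le n/w^d\le1$. A trace issues at most $T+wd^2T$ queries, so a trial of type II issues $O(Kd^2T)$.

The expected total is therefore $O(K^2d^4T)$. By Markov's inequality, the limit $K^2d^5T=Q^*N^{o(1)}$ is reached with probability $O(1/d)$. This proves Theorem 4.2. ∎

## E. PROOFS OF THEOREM 5.1 AND COROLLARY 5.1.1

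**Theorem 5.1.** Part (a) is Corollary 3.1.1, since $k=N^{o(1)}$.

For part (b), a fixed query with $d$ predicates overflows with probability at most $\binom nkw^{-dk}\le1/k!$. There are at most $(w+1)^k$ queries, and $k\to\infty$. So the hypothesis of Theorem 4.2 holds with probability $1-o(1)$. ∎

**Corollary 5.1.1.** The function $\mathrm{KL}(x\Vert\delta)-2x$ is continuous and strictly decreasing on $[0,\delta]$, and it changes sign there. So $\rho$ exists and is unique. Since $Q^*=2^r$ and $d=\log_2N+O(1)$, it suffices to estimate $r/d$.

Put $\delta'=g/m=\delta+o(1)$. If $r/d>\delta'$, the lower bound is immediate. Otherwise (2) and Hoeffding's bound give

$$\frac{4^{-r}}{d+1}\le p_r\le2^{-d\,\mathrm{KL}(r/d\,\Vert\,\delta')}.$$

Hence $\mathrm{KL}(r/d\,\Vert\,\delta)\le2r/d+o(1)$, and so $r/d\ge\rho-o(1)$.

Now let $m/d\to\infty$. Writing $(x)_j$ for the falling factorial, we have, uniformly in $b$,

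$$p_b=\binom db\frac{(g)_b\,(m-g)_{d-b}}{(m)_d}=2^{-d\,\mathrm{KL}(b/d\,\Vert\,\delta)+o(d)}.$$

Fix $\varepsilon\in(0,\delta-\rho)$ and take $b=\lceil(\rho+\varepsilon)d\rceil$. Then $p_b4^b\ge1$ for large $N$, so $r\le b$. As $\varepsilon$ is arbitrary, $r/d\to\rho$. ∎
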